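# Open-Loop Analog In-memory Training: Response Functions Cause a Phase Transition in Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

On analog in-memory computing (AIMC) hardware, each weight update is scaled by unknown response functions with values in $[q_{\min},q_{\max}]$. Wu et al. proved that training can still drive the squared gradient norm to zero at rate $K^{-1/2}$ with $K$ samples. In such guarantees, the ratio $\chi=q_{\max}/q_{\min}$ affects only the constants. We show that it affects the exponent when the weights are written without being read back.

On convex quadratics, the digital rate $\tilde O(1/K)$ is attainable if $\chi<3+2\sqrt2\approx5.83$. If $\chi>(4+3\pi)/(4-\pi)\approx15.64$, every deterministic rotation-invariant method is polynomially slower, even with unlimited digital memory. The best exponent exceeds $1/2$ for every $\chi$ and tends to $1/2$ as $\chi\to\infty$. If update errors may also pass between elements, we determine the exponent exactly over all randomized methods, and the transition occurs at $3+2\sqrt2$.

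## 1 Introduction

Much of the energy used in training goes to moving weights between memory and processor. AIMC hardware avoids this cost by storing weights as conductances and computing with them in place. However, a conductance cannot be changed by an exact amount.

**Analog update.** In the model of Wu, Xiao, Gokmen, Fagbohungbe and Chen [1], a command $u_k\in\mathbb R^D$ changes the weights by

$$W_{k+1}=W_k+u_k\odot F(W_k)-|u_k|\odot G(W_k),\qquad F=\frac{q_-+q_+}2,\quad G=\frac{q_--q_+}2. \tag{1}$$

The response functions $q_\pm$ act element-wise. They are differentiable, take values in $[q_{\min},q_{\max}]\subset(0,\infty)$, and need not be monotone [1, Definition 1].

**Known rates.** Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap and $\sigma^2$ the gradient variance. Under strong convexity and $G(0)=0$, Residual Learning reaches squared gradient norm $O(\sqrt{\sigma^2L\Delta/K})$ [1, Corollary 1]. On digital hardware, convexity alone gives the faster statistical rate $\tilde O(\sigma^2/K)$ [9].

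**Open-loop writes.** If the weights can be read exactly, repeated corrective writes simulate any digital algorithm without extra samples. Such verification costs time and energy, so large-scale designs omit it [7]. We study this open-loop setting.

### 1.1 Main results

We seek guarantees that depend only on $L,\Delta,\sigma,K$ and $\chi$, and ask two questions.

> **Q1)** *Can response functions increase the number of samples that training needs by more than a constant factor?*
>
> **Q2)** *How far can the rate $K^{-1/2}$ be improved?*

The answers involve the family of rates

$$\mathcal R_\nu=L\Delta\left(K^{-\nu}+S^{\nu/(3-\nu)}\right),\qquad S=\frac{\sigma^2}{L\Delta K}. \tag{2}$$

At $\nu=1$, the second term is $\sqrt{\sigma^2L\Delta/K}$. At $\nu=3/2$, it is $\sigma^2/K$. For $\chi>1$, define

$$\nu_-=1+\frac4\pi\arctan\frac1{\sqrt\chi},\qquad \nu_+=1+\frac{2\phi_\chi}\pi, \tag{3}$$

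where $\phi_\chi\in(0,\pi/2)$ solves $\tan\phi-\phi=\pi/(\chi-1)$.

**Our contributions.** All results concern convex quadratics.

- **C1)** For every $\nu\in(\nu_+,2)$, each deterministic rotation-invariant method has worst-case error $\Omega(\mathcal R_\nu)$. The hard instance uses one fixed pair of smooth, zero-shifted response functions.
- **C2)** For every $\nu\in(1,\nu_-)$, an explicit method has error $\tilde O(\mathcal R_\nu+\sigma^2/K)$. It needs neither strong convexity nor a symmetric point.
- **C3)** These bounds give a phase transition in $\chi$. They also show that $1/2$ is the best exponent valid over the whole response class of [1].
- **C4)** When crosstalk is allowed, $\nu_-$ is optimal among all randomized open-loop methods.

### 1.2 Prior art

**Analog training.** The error floors in [3, 4] concern Analog SGD, and [5] studies the cost of locating the symmetric point. The closest work is [2], the extended version of [1]. It proves an $\tilde O(1/K)$ rate for Residual Learning with a factor $\kappa\chi^4$, where $\kappa$ is the objective's condition number, and gives a hard instance with a factor $\chi^2$. The exponents of $K$ and $\kappa$ in these bounds do not depend on the hardware.

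**Digital lower bounds.** The rate $K^{-1/2}$ is optimal for non-convex objectives [11], and for SGD on convex quadratics [12]. Other digital methods beat it on convex objectives [9, 10].

**Relative errors.** Vasin and Gasnikov [8] use potential theory to show that a fixed relative error in the gradient rules out Nesterov's rate. Potential theory is also classical in the study of Krylov methods [13]. The term $K^{-\nu}$ in (2) is the analogous effect for errors in the update. Our contribution is the statistical term, its threshold, and its realization by element-wise response functions.

**Borrowed techniques.** Our algorithm combines Bode's constant-phase loop [14], the small-gain argument [15] (see [16] for control methods in optimization), and recursive regularization [9, 10]. The extension to randomized methods uses a random rotation, as in [11, 17].

## 2 Open-Loop Training with Generic Response Functions

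By rescaling commands, we assume that $[q_{\min},q_{\max}]=[1-\epsilon,1+\epsilon]$ with $\epsilon=(\chi-1)/(\chi+1)$. Then (1) implies

$$W_{k+1}=W_k+u_k+e_k,\qquad \|e_k\|\le\epsilon\|u_k\|. \tag{4}$$

In this notation, $\nu_-=2-\frac2\pi\arcsin\epsilon$.

**Assumption 1 (Objective).** The function $f$ is a convex quadratic with $\nabla^2f\preceq LI$ and $f(W_0)-f^*\le\Delta$.

**Assumption 2 (Noise).** Given the past, the sample $\hat g_k$ has mean $\nabla f(W_k)$ and variance at most $\sigma^2$.

A *problem* consists of a dimension, an objective, a starting point and an oracle that satisfy these assumptions.

**Definition 1 (Methods).** An *open-loop method* computes $u_k$ from $\hat g_0,\dots,\hat g_k$, possibly using randomness. It may know $L,\Delta,\sigma,K$ and $\chi$. The method is *invariant* if

$$u_k=\sum_{j\le k}c_{kj}\hat g_j,$$

where $c_k\in\mathbb R^{k+1}$ is a deterministic function of the Gram matrix $(\langle\hat g_i,\hat g_j\rangle)_{i,j\le k}$. This function is arbitrary, but it is the same in every dimension.

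Invariant methods include Analog SGD with any step-size and batch schedule, momentum, norm clipping and AdaGrad-Norm. They also include Tiki-Taka [6] with an ideal auxiliary array. Coordinate-wise rules such as Adam are open-loop but not invariant. Residual Learning with a non-zero mixing coefficient reads an array used in the forward pass, so it is not open-loop.

## 3 A Statistical Lower Bound for Analog Training

We begin with the intuition. Suppose the minimizer is at distance $R$ and the condition number is $\kappa$.

Variation of $F$ across elements can turn each update through a fixed angle. This forces about $N=\kappa^{1/\nu}$ sequential steps. Meanwhile, the term $|u_k|\odot G$ converts path length into drift, so a successful path must have length $O(R)$.

Each step therefore has length about $R/N$. A step of size $1/L$ on a batch of $B$ samples contains noise of length $\sigma/(L\sqrt B)$, so $B\gtrsim\sigma^2N^2/(LR)^2$. The total is $\sigma^2N^3/(LR)^2$ samples, whereas a digital method needs $\sigma^2\kappa^2/(LR)^2$. The analog count is larger when $\nu<3/2$.

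**Theorem 1 (Lower bound).** *Let $\nu_+<\nu<2$ and $c_0=e^{-26}$. There is $c=c(\chi,\nu)>0$ with the following property. Suppose $N\ge3$ and*

$$K\le\max\left\{N,\ \frac{c\,\sigma^2N^{3-\nu}}{L\Delta}\right\}. \tag{5}$$

*For every invariant method, there are a problem and a pair of $C^\infty$ response functions, shared by all elements and satisfying $G(0)=0$, such that:*

1. *every non-zero eigenvalue of $\nabla^2f$ is at least $LN^{-\nu}/2$;*
2. *with probability at least $1/2$, $f(W_k)-f^*\ge c_0\Delta$ for all $k\le K$.*

*In particular, whenever $S\le1$, some such instance has*

$$\mathbb E\min_{k\le K}\|\nabla f(W_k)\|^2=\Omega(\mathcal R_\nu).$$

The proof is in Appendix B. The noise in the instance is additive, i.i.d. and of norm $\sigma$. Since the bound applies to the best iterate, it also applies to the averaged metric of [1].

## 4 Improving the Rate by Fractional Momentum

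**The method.** Fix a power of two $N\ge2$ and an integer $M\ge N$. The method keeps a digital offset $\bar g$, initially zero, and runs stages $n=N,N/2,\dots,2$.

Stage $n$ has $T=\lceil C_0n\log n\rceil$ rounds. In round $k=0,\dots,T-1$, let $\hat g_k$ be the average of $\lceil M/n\rceil$ samples at the current weights. With $y_{-1}=0$, set

$$y_k=\sum_{j=0}^k\binom{j+\nu-1}{j}\Big(1-\frac1n\Big)^j(\hat g_{k-j}-\bar g),\qquad u_k=-\frac{\lambda_0}L(y_k-y_{k-1}). \tag{6}$$

At the end of the stage, add $n^{-\nu}y_{T-1}$ to $\bar g$. The constants $C_0$ and $\lambda_0$ depend only on $\chi$ and $\nu$.

For $n=\infty$, rule (6) is SGD at $\nu=1$ and undamped momentum at $\nu=2$. The later, shorter stages remove the errors that earlier stages leave in directions of high curvature.

**Theorem 2 (Upper bound).** *Let $1<\nu<\nu_-$, $K\ge2$ and $S\le1$. There is an invariant method that, on every problem and under any errors obeying (4), satisfies*

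$$\mathbb E\|\nabla f(W_K)\|^2\le C(\chi,\nu)\,(\log K)^8\left(\mathcal R_\nu+\frac{\sigma^2}K\right).$$

The proof is in Appendix C. To compare the two theorems, fix $L,\Delta,\sigma>0$. Let $\mathcal E_K$ be the smallest worst-case value of $\mathbb E\|\nabla f(W_K)\|^2$ over invariant methods, and put $a(\nu)=\min\{1,\nu/(3-\nu)\}$.

**Corollary 1 (Phase transition).** *As $K\to\infty$,*

$$K^{-a(\nu_+)-o(1)}\le\mathcal E_K\le K^{-a(\nu_-)+o(1)}.$$

*If $\chi<3+2\sqrt2$, then $\mathcal E_K=\tilde\Theta(1/K)$. If $\chi>(4+3\pi)/(4-\pi)$, then $a(\nu_+)<1$. As $\chi\to\infty$,*

$$\tfrac12+\Omega(\chi^{-1/2})\le a(\nu_-)\le a(\nu_+)\le\tfrac12+O(\chi^{-1/3}).$$

> **Impact of response functions.** A moderate response ratio costs only logarithmic factors in samples. As the ratio grows, the worst-case rate for least squares approaches the rate for non-convex optimization.

## 5 Extensions: Crosstalk and Bounded Condition Number

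We say that the hardware has *crosstalk* if $e_k$ may be any vector obeying (4), chosen as a function of the past and of $u_k$. Theorem 2 already covers this model, and here its exponent is optimal.

**Theorem 3 (Exact exponent with crosstalk).** *Let $\nu_-<\nu<2$, and replace the response functions by a rule for choosing $e_k$ subject to (4). Then Theorem 1 holds for every randomized open-loop method, with probability $1/4$ in place of $1/2$. Hence, for fixed $L,\Delta,\sigma>0$, the minimax error is $K^{-a(\nu_-)+o(1)}$. Its exponent equals the digital one if and only if $\chi\le3+2\sqrt2$, that is, $\epsilon\le1/\sqrt2$.*

The proof is in Appendix D. When the condition number is bounded, the transition appears in its exponent.

**Corollary 2 (Dependence on the condition number).** *Suppose the non-zero Hessian eigenvalues lie in a known interval $[\mu,L]$ with $\kappa=L/\mu\ge18$. Let the target expected gap be $\Delta_\star\le c_0\Delta/8$. For $1<\nu<\nu_-$, the target is reached with*

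$$\tilde O\left(\kappa^{1/\nu}+\max\{1,\kappa^{3/\nu-2}\}\frac{\sigma^2}{\mu\Delta_\star}\right)$$

*samples. For $\nu_+<\nu<2$, every invariant method needs*

$$\Omega\left(\kappa^{1/\nu}+\kappa^{3/\nu-2}\frac{\sigma^2}{\mu\Delta_\star}\right)$$

*samples. With crosstalk, this lower bound holds for all open-loop methods and all $\nu\in(\nu_-,2)$.*

The digital statistical term $\sigma^2/(\mu\Delta_\star)$ contains no factor of $\kappa$. For large $\chi$, invariant analog methods must pay almost a full factor of $\kappa$. Both corollaries are proved in Appendix E.

## 6 Numerical Values of the Exponents

The table evaluates (3).

| $\chi$ | 4 | 10 | 30 | 100 | $10^4$ |
|---|---|---|---|---|---|
| $\nu_-$ | 1.59 | 1.39 | 1.23 | 1.13 | 1.01 |
| $\nu_+$ | 1.73 | 1.57 | 1.41 | 1.28 | 1.06 |
| Attained exponent $a(\nu_-)$ | 1 | 0.86 | 0.69 | 0.60 | 0.51 |
| Upper limit $a(\nu_+)$ | 1 | 1 | 0.89 | 0.75 | 0.55 |

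## 7 Conclusions and Limitations

For invariant open-loop training of quadratics, the rate $K^{-1/2}$ can be improved at every fixed response ratio, but its exponent cannot be improved uniformly in the ratio. The digital rate is attainable only up to a finite threshold.

For the element-wise model (1), we locate that threshold only between about $5.83$ and $15.64$, and our lower bound does not cover coordinate-wise methods. The hard response functions depend on the method and on $K$, and they may oscillate rapidly. The bound therefore concerns the class defined in [1]. It does not address monotone devices or the exact pulse dynamics. The hard Hessians are singular, so there is no conflict with the strongly convex guarantee of [1]. Finally, our algorithm uses digital memory and is analyzed only for quadratics.

## Appendix A. Useful Lemmas and Proofs

We use the **Richter–Tchakaloff theorem** [18]. If $\varphi$ is an integrable map from a probability space to $\mathbb R^m$, then $\mathbb E\varphi$ is a convex combination of finitely many values of $\varphi$. By restricting the space, the points can be taken in any given set of full measure.

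Multiplying $f$ and its samples by a constant preserves (5) and both classes of methods. We therefore take $L=2$ in Appendices A, B and D. Fix $\nu\in(1,2)$ and $N\ge3$, and set

$$\mu=N^{-\nu},\qquad \theta=\pi(1-\nu/2),\qquad \mathcal I=\{\mu+te^{i\theta}:0\le t\le1\}.$$

Every $z\in\mathcal I$ has $\mu\le|z|\le2$ and $0\le\arg z\le\theta<\pi/2$.

### A.1 Lemma 1: Polynomials of moderate growth

**Lemma 1.** *There is a finitely supported probability measure $\omega$ on $\mathcal I$ with the following property. Let $p$ be a real polynomial of degree at most $K$ with $p(0)=1$. Suppose either (a) $|p|\le e^{4N}$ on the disc $|z-\mu|\le1$, or (b) $\deg p\le N$. Then*

$$\int|p(z)|^2\frac\mu{|z|}\,d\omega\ge c_0.$$

*Proof.* **Case (a).** Put $\Phi(w)=p(\mu-w^\nu)$ on the half-disc $\{|w|\le1,\ \operatorname{Re}w\ge0\}$. Then $\Phi(1/N)=1$ and $|\Phi|\le e^{4N}$. Since $p$ is real, $|\Phi(iy)|=|p(\mu+|y|^\nu e^{i\theta})|$.

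The harmonic measure of the circular arc, seen from $w$, is $\frac4\pi\operatorname{Re}\arctan w$. At $w=1/N$, it equals some $h\le4/(\pi N)<1/2$. Take the harmonic measure from $1/N$ on the diameter, normalize it, and push it forward by $iy\mapsto\mu+|y|^\nu e^{i\theta}$. Call the result $\omega_1$. Subharmonicity of $\log|\Phi|$ gives

$$\int\log|p|^2\,d\omega_1\ge-\frac{8Nh}{1-h}\ge-\frac{64}\pi.$$

By comparison with the half-plane, the normalized law of $X=Ny$ is at most twice the standard Cauchy law. Moreover, $|z|/\mu\le1+|X|^\nu\le2(1+X^2)$, and the Cauchy mean of $\log(1+X^2)$ is $\log4$. Hence $\int\log(|z|/\mu)\,d\omega_1\le2\log8$. Jensen's inequality yields

$$\int|p|^2\frac\mu{|z|}\,d\omega_1\ge e^{-25}.$$

**Case (b).** Let $\omega_2$ be uniform on $\mathcal I$. We show that either $\int|p|^2\frac\mu{|z|}d\omega_2\ge1$ or (a) holds. If the integral is less than $1$, then $\int\log|p|\,d\omega_2\le\frac12\log(2N^2)\le N$.

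For every $b\in\mathbb C$,

$$\log(1+|b|)\le3+\int_0^1\log|t-b|\,dt.$$

For $|b|\ge2$, this follows from $|t-b|\ge(1+|b|)/3$. For $|b|<2$, it follows because the integral is at least $-1-\log2$. Factor $p$ in the variable $t=(z-\mu)e^{-i\theta}$ and apply the inequality to each root. This gives $\log|p|\le3N+N$ on the disc, which is (a).

Thus $(\omega_1+\omega_2)/2$ satisfies the required inequality. Applying the Richter–Tchakaloff theorem to the functions $\operatorname{Re}(z^j\bar z^l)/|z|$, $0\le j,l\le K$, makes the support finite. ∎

### A.2 Lemma 2: Rotation and drift prevent progress

Let $\mathcal X$ be the orthogonal sum of copies $m=0,\dots,2K$ of $L^2(\omega;\mathbb C)$, viewed as a real Euclidean space. Let $H$ and $A$ be multiplication by $|z|$ and by $z/|z|$. Then:

- $H$ is symmetric with spectrum in $[\mu,2]$;
- $A$ is orthogonal and turns every vector through an angle of at most $\theta$;
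- $HA$ is multiplication by $z$.

Let $b_m$ be the function $\sqrt{2\mu\Delta}/|z|$ in copy $m$. It satisfies $\|b_m\|^2\le2\Delta/\mu$ and $\frac12\langle b_m,Hb_m\rangle\le\Delta$.

**Lemma 2.** *Let $\delta>0$ and $K\le\max\{N,\ \delta^2\sigma^2N^{3-\nu}/(32\Delta)\}$. There is a rule that assigns to $c_0',\dots,c_k'$, where $c_j'\in\mathbb R^{j+1}$, a vector $d_k\in\mathcal X$ with $\|d_k\|\le\delta\sigma\|c_k'\|$ and with the following property. For all coefficients $c_k'$ and all $s_k\in[0,2]$, the sequence*

$$x_0=b_0,\qquad v_k=\sum_{j\le k}c_{kj}'Hx_j,\qquad x_{k+1}=x_k+s_kAv_k+d_k \tag{7}$$

*satisfies $\frac12\langle x_k,Hx_k\rangle\ge c_0\Delta$ for every $k\le K$.*

From here on, primes distinguish a method's coefficient vectors from the constant $c_0$.

*Proof.* We take $d_k=\sum_{m\ge1}\beta_k^mb_m$ for scalars $\beta_k^m\ge0$, and put $\beta_k^0=0$. The component of $Hx_k$ in copy $m$ is then $\sqrt{2\mu\Delta}\,p_k^m$, where

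$$p_0^m=\mathbf 1_{m=0},\qquad p_{k+1}^m(z)=p_k^m(z)+s_kz\sum_{j\le k}c_{kj}'p_j^m(z)+\beta_k^m. \tag{8}$$

Each $p_k^m$ is a real polynomial of degree at most $k$. For every $m$,

$$\tfrac12\langle x_k,Hx_k\rangle\ge\Delta\int|p_k^m|^2\frac\mu{|z|}\,d\omega.$$

So it suffices to find, for each $k$, one copy to which Lemma 1 applies. If $K\le N$, take all $d_k=0$, choose $m=0$, and use case (b). Assume now that $K>N$.

**The drift.** Put $P=\frac14N^{3/2}K^{-1/2}$, and define a clock by

$$t_0=0,\qquad t_{k+1}=\min\{t_k+\|c_k'\|/P,\ \lfloor t_k\rfloor+2\}.$$

Then $t_K\le2K$. For $m\ge1$, let $\beta_k^m$ be the length of $[t_k,t_{k+1}]\cap[m-1,m]$. The hypothesis on $K$ gives

$$\|d_k\|\le\frac{\|c_k'\|}P\sqrt{2\Delta/\mu}=\|c_k'\|\sqrt{32\Delta KN^{\nu-3}}\le\delta\sigma\|c_k'\|.$$

**The last filled copy.** Fix $k$ and let $m=\lfloor t_k\rfloor$. Setting $z=0$ in (8) gives $p_k^m(0)=1$. Let $k_0$ be the first index with $t_{k_0}>m-1$. Then $p_j^m=0$ for $j<k_0$.

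For $k_0\le j<k$, we have $t_{j+1}<m+1\le\lfloor t_j\rfloor+2$, so the cap in the clock is inactive. Therefore

$$\sum_{j=k_0}^{k-1}\|c_j'\|=P(t_k-t_{k_0})\le2P.$$

**Growth in that copy.** Define

$$y_{k_0}=1,\qquad Y_j^2=\sum_{i=k_0}^jy_i^2,\qquad y_{j+1}=y_j+4\|c_j'\|Y_j.$$

On the disc $|z-\mu|\le1$, we have $|s_jz|\le4$. The initial value and all injections into copy $m$ sum to at most $1$. Summing (8) and applying Cauchy–Schwarz therefore gives $|p_j^m|\le y_j$ on the disc, by induction.

Let $\ell=\sqrt{K/N}>1$ and $Z_j=\max\{y_j,Y_j/\ell\}$. Then $Z_{k_0}=1$ and

$$Z_{j+1}\le(1+4\ell\|c_j'\|)(1+\ell^{-2})^{1/2}Z_j.$$

Hence $\log y_k\le8\ell P+K/(2\ell^2)=5N/2$. Case (a) of Lemma 1 applies. ∎

### A.3 Lemma 3: Element-wise gains produce rotation and drift

Put $\phi=\pi/2-\theta=\pi(\nu-1)/2$. The condition $\nu>\nu_+$ means that $\tan\phi-\phi>\pi/(\chi-1)$. Under it, choose $\eta>0$ so small that $q_1=q_{\min}+2\eta$ and $q_2=q_{\max}-2\eta$ satisfy

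$$(q_2-q_1)(\tan\phi-\phi)\ge\pi q_1. \tag{9}$$

**Lemma 3.** *Let $\zeta$ be standard Gaussian on $\mathcal X$, and let $Z$ be an independent standard normal variable. Let $v,d\in\mathcal X$ and $\tau\ge0$ satisfy $\|d\|\le2\eta\tau/\pi$. Put $Y=\langle v,\zeta\rangle+\tau Z$. Then there are Borel functions $\mathsf F:\mathcal X\to[q_1,q_2]$ and $\mathsf G:\mathcal X\to[-\eta,\eta]$, and a scalar $s\in[0,2]$, such that*

$$\mathbb E\big[(Y\mathsf F(\zeta)-|Y|\mathsf G(\zeta))\,\zeta\big]=sAv+d.$$

*Proof.* **Rotation.** If $Av=v$, take $\mathsf F=s=q_1$. Otherwise, choose orthonormal coordinates in the plane of $v$ and $Av$ so that $v$ has polar angle $0$ and $Av$ has polar angle in $(0,\theta]$. Let $\psi$ be the polar angle of the projection of $\zeta$ onto this plane. For $t\in[0,1]$, set

$$\mathsf F_t=q_1+t(q_2-q_1)\mathbf 1\{\psi\bmod\pi\in[\theta,\pi/2]\}.$$

The vector $m_t=\mathbb E[\mathsf F_t\zeta_1\zeta]$ lies in the plane, has positive first coordinate, and has norm at most $q_2\le2$. Its inner product with $(-\sin\theta,\cos\theta)$ is

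$$-q_1\sin\theta+\frac{2t(q_2-q_1)}\pi\int_\theta^{\pi/2}\cos\psi\,\sin(\psi-\theta)\,d\psi=\sin\theta\left[-q_1+\frac{t(q_2-q_1)}\pi(\tan\phi-\phi)\right].$$

The polar angle of $m_0$ is $0$, and by (9) that of $m_1$ is at least $\theta$. By continuity, some $m_t$ points along $Av$. Take $\mathsf F=\mathsf F_t$ and $s=\|m_t\|$. Then $\mathbb E[Y\mathsf F\zeta]=\|v\|m_t=sAv$.

**Drift.** If $d=0$, take $\mathsf G=0$. Otherwise $\tau>0$, and $h(\zeta):=\mathbb E[|Y|\mid\zeta]\ge\tau\sqrt{2/\pi}$. Set

$$\mathsf G(\zeta)=-\sqrt{\pi/2}\;\|d\|\,\frac{\operatorname{sign}\langle d,\zeta\rangle}{h(\zeta)}.$$

Then $|\mathsf G|\le\eta$. Since $\mathbb E[\operatorname{sign}\langle d,\zeta\rangle\,\zeta]=\sqrt{2/\pi}\,d/\|d\|$, we get $-\mathbb E[|Y|\mathsf G\zeta]=d$. ∎

## Appendix B. Proof of Theorem 1: Lower Bound

Take $\delta=2\eta/\pi$ and $c=\delta^2/16$, so that (5) is the hypothesis of Lemma 2. The instance must be fixed before the noise is drawn. We achieve this by making the Gram matrices the same for most noise sequences.

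**(Step 1) A reference trajectory.** Construct (7) recursively. At step $k$, give the method the matrix

$$\big(\langle Hx_i,Hx_j\rangle+\sigma^2\mathbf 1_{i=j}\big)_{i,j\le k}. \tag{10}$$

It returns coefficients $c_k'$, which determine $v_k$ and $d_k$. Lemma 3 with $\tau=\sigma\|c_k'\|$ supplies $\mathsf F_k$, $\mathsf G_k$ and $s_k$, and hence $x_{k+1}$. All these objects are deterministic.

**(Step 2) Finitely many elements.** Let $J=K^2$. A *history* is a sequence $h=(n_0,\dots,n_{K-1})$ of mutually orthogonal signed standard basis vectors of $\mathbb R^J$. Let $(\zeta,\zeta')$ be standard Gaussian on $\mathcal X\oplus\mathbb R^J$, and put

$$Y_{k,h}=\langle v_k,\zeta\rangle+\sigma\sum_{j\le k}c_{kj}'\langle n_j,\zeta'\rangle.$$

For every history, Lemma 3 gives

$$\mathbb E\big[(Y_{k,h}\mathsf F_k(\zeta)-|Y_{k,h}|\mathsf G_k(\zeta))\,\zeta\big]=x_{k+1}-x_k. \tag{11}$$

Call step $k$ *active* if $(v_k,\sigma c_k')\ne0$. At an active step, $Y_{k,h}\neq0$ almost surely. At any other step, it vanishes identically.

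There are finitely many pairs $(k,h)$. By the Richter–Tchakaloff theorem, we can replace the Gaussian law by finitely many atoms $(\zeta_i,\zeta_i')$ of masses $\pi_i>0$, preserving (11) and all second moments. We choose the atoms so that $Y_{k,h}\ne0$ at each of them, for every history and every active step.

**(Step 3) The problem.** Use two elements $(i,+)$ and $(i,-)$ for each atom, and define

$$[O(x,n)]_{i,\pm}=\sqrt{\pi_i/2}\,\big(\langle x,\zeta_i\rangle+\langle n,\zeta_i'\rangle\big).$$

Since second moments are preserved, $O:\mathcal X\oplus\mathbb R^J\to\mathbb R^D$ is an isometry. Write $O(x,n)=O_1x+O_2n$, and set

$$x(W)=b_0+O_1^\top(W-W_0),\qquad f(W)=\tfrac12\langle x(W),Hx(W)\rangle,\qquad \hat g=O\big(Hx(W),\sigma n\big). \tag{12}$$

Here $n$ is a fresh, uniformly random signed basis vector. Assumptions 1 and 2 hold, $f^*=0$, and the non-zero Hessian eigenvalues lie in $[\mu,2]$. The first $K$ draws form a history with probability at least $1-\binom K2/J\ge1/2$.

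**(Step 4) A schedule of gains.** Suppose for now that at step $k$, element $(i,\pm)$ has

$$F=\mathsf F_k(\zeta_i)\pm\eta_k,\qquad G=\mathsf G_k(\zeta_i), \tag{13}$$

where $\eta_k\in(0,\eta)$. We claim that $x(W_k)=x_k$ along every history.

If this holds through step $k$, the observed Gram matrix is (10). The command to element $(i,\pm)$ is therefore $\sqrt{\pi_i/2}\,Y_{k,h}(\zeta_i,\zeta_i')$. Apply $O_1^\top$ to (1). The terms $\pm\eta_k$ cancel in pairs, and (11) gives $x(W_{k+1})=x_{k+1}$.

**(Step 5) Fixed response functions.** At an active step, the new displacement of each element from its initial value is a non-constant affine function of $\eta_k$, in every history. Choose the $\eta_k$ in order, avoiding finitely many values each time. We can thus ensure that each new displacement differs from all earlier displacements of that element, in all histories.

The displacements do not depend on $W_0$. Choose the entries of $W_0$ so far apart, and so far from $0$, that different elements visit disjoint sets of non-zero values.

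A visited value now determines both the element and the next active step, if there is one. So (13) prescribes $F$ and $G$ consistently on a finite subset of $\mathbb R\setminus\{0\}$. Use disjoint smooth bumps to extend them to functions with

$$F\in[q_1-\eta,q_2+\eta],\qquad |G|\le\eta,\qquad G(0)=0.$$

Then $q_\pm=F\mp G$ are smooth and take values in $[q_{\min},q_{\max}]$. By induction, they reproduce the run of Step 4 along every history. Lemma 2 proves statement 2.

**(Step 6) The rate.** Choose $N=\max\{3,\min\{K,(cS)^{-1/(3-\nu)}\}\}$, which satisfies (5). On the event in statement 2, restoring general $L$,

$$\|\nabla f(W_k)\|^2\ge LN^{-\nu}(f(W_k)-f^*)\ge c_0L\Delta N^{-\nu}.$$

For $S\le1$, the right side is $\Omega(\mathcal R_\nu)$. ∎

## Appendix C. Proof of Theorem 2: Convergence of Fractional Momentum

We may assume $\nu\ne3/2$, since increasing $\nu$ slightly only strengthens the claim. Multiply $f$ by $\lambda_0/L$. Its Hessian $H$ then has spectrum in $[0,\lambda_0]\subset[0,1]$, and the step size in (6) is $1$. Constants $C$ depend only on $\chi$ and $\nu$. Define

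$$\|r\|_n^2=\big\langle r,(I+n^\nu H)^{(1-2\nu)/\nu}r\big\rangle,\qquad V_n=\max\{1,n^{3-2\nu}\}.$$

Call $\nabla f(W)-\bar g$ the *residual*.

**Lemma 4 (One stage).** *For suitable $\lambda_0$ and $C_0$, a stage that starts with residual $r_0$ ends with a residual $r'$ such that, conditionally on the past,*

$$\mathbb E\|r'\|_n^2\le\tfrac1{32}\|r_0\|_n^2+CV_n\frac{\sigma^2}M,\qquad \mathbb E\|n^{-\nu}y_{T-1}\|^2\le C\log^2n\,\Big(\|r_0\|_n^2+V_n\frac{\sigma^2}M\Big).$$

### C.1 Main proof

Since $(2\nu-1)/\nu\ge1$ and $\nabla f(W_0)$ lies in the range of $H$,

$$\|\nabla f(W_0)\|_N^2\le N^{-\nu}\langle\nabla f(W_0),H^\dagger\nabla f(W_0)\rangle\le2N^{-\nu}\Delta.$$

We also have $\|r\|_{n/2}^2\le8\|r\|_n^2$ and $\|r\|^2\le8\|r\|_1^2$, where the subscript refers to the norm defined above.

Put $\mathcal B=N^{-\nu}\Delta+V_N\sigma^2/M$. By Lemma 4 and induction, the residual entering stage $n$ has $\mathbb E\|r\|_n^2\le C\mathcal B$, and the final residual has $\mathbb E\|r\|^2\le C\mathcal B$.

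The final gradient is the final residual plus the $\log_2N$ increments of $\bar g$. Apply Minkowski's inequality and undo the scaling:

$$\mathbb E\|\nabla f(W_{\rm out})\|^2\le C\log^4N\,\Big(L\Delta N^{-\nu}+V_N\frac{\sigma^2}M\Big). \tag{14}$$

The method uses at most $C_1M\log^2N$ samples, for some constant $C_1\ge3$.

Take $M=\lfloor K/(C_1\log^2K)\rfloor$. If $M<2$, then $K$ is bounded and the method that never moves proves the claim. Otherwise, let $N$ be the largest power of two not exceeding

$$M\quad\text{if }\nu>\tfrac32,\qquad\qquad \min\{M,\max\{2,S^{-1/(3-\nu)}\}\}\quad\text{if }\nu<\tfrac32.$$

After the last stage, issue zero commands. Substitution in (14), using $1-\frac{3-2\nu}{3-\nu}=\frac\nu{3-\nu}$, proves the bound. The commands are fixed linear combinations of the samples, so the method is invariant. ∎

### C.2 Proof of Lemma 4

**(Step 1) A sector estimate.** Let $\theta=\pi(1-\nu/2)$. Since $\nu<\nu_-$, we can choose $\theta'\in(\arcsin\epsilon,\theta)$. Put $b=\min\{\frac12,\sin(\theta-\theta')\}$ and $\lambda_0=b^\nu/4$. We claim that for $|w|<1$ and $0\le t\le2\lambda_0$,

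$$|(1-w)^\nu+tw|\ge t|w|\sin\theta',\qquad |(1-w)^\nu+tw|\ge\frac{|1-w|^\nu+t}C. \tag{15}$$

If $|1-w|\le b$, then $|w|\ge\frac12$ and $|\arg w|\le\theta-\theta'$, while $|\arg(1-w)^\nu|\le\pi-\theta$. The two summands form an angle of at most $\pi-\theta'$. The modulus of their sum is thus at least $\sin\theta'$ times the larger modulus.

If $|1-w|>b$, the sum has modulus at least $|1-w|^\nu/2\ge t$. This proves (15).

**(Step 2) Generating functions.** Put $\rho=1-1/n$, $\mu=n^{-\nu}$ and $\Lambda(z)=(1-\rho z)^\nu$. Let $r_k$ be the residual and $\xi_k$ the batch noise in round $k$. The $\xi_k$ are martingale differences of variance at most $n\sigma^2/M$.

Extend $e_k$ and $\xi_k$ by zero for $k\ge T$, and continue the linear recursions. Write $R,Y,U,E,\Xi$ for the generating functions of $r,y,u,e,\xi$. Equations (4) and (6) give

$$R=\frac{r_0+zHE}{1-z}-zHY,\qquad \Lambda Y=R+\Xi,\qquad U=-(1-z)Y.$$

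Set $\Gamma=(\Lambda+zH)^{-1}$ and $B=(\Lambda-\mu z)/(1-z)$. Both are analytic for $|z|<1/\rho$, by (15) and $\Lambda(1)=\mu$. Solving the equations gives

$$U=-\Gamma\big(r_0+zHE+(1-z)\Xi\big), \tag{16}$$

$$R-\mu zY=B\Gamma r_0+zHB\Gamma E-z(H+\mu)\Gamma\Xi. \tag{17}$$

The new residual $r'=r_T-\mu y_{T-1}$ is the coefficient of $z^T$ in (17).

**(Step 3) Kernel bounds.** Let $\varrho=1+1/(2n)$. Take $z=xe^{i\psi}$ with $x\in\{1,\varrho\}$ and $|\psi|\le\pi$. Then $|1-\rho z|$ is comparable to $1/n+|\psi|$. Integrating $\Lambda'$ from $1$ to $z$ shows that $|B|\le C(1/n+|\psi|)^{\nu-1}$.

On the eigenspace of an eigenvalue $\lambda$, put $\ell=(\mu+\lambda)^{1/\nu}\in[1/n,2]$. The weight of this eigenspace in $\|\cdot\|_n^2$ is $(n\ell)^{1-2\nu}$. Applying (15) with $w=\rho z$ and $t=\lambda/\rho$ gives

$$|z\lambda\Gamma|\le1/\sin\theta',\qquad |\Gamma|\le C(\ell+|\psi|)^{-\nu}.$$

Integrating over $\psi$, we obtain

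$$\int|\Gamma|\le C\ell^{1-\nu},\quad \int|\Gamma|^2\le C\ell^{1-2\nu},\quad \int|B\Gamma|^2\le\frac C\ell,\quad \int|(1-z)\Gamma|^2\le Cn^{2\nu-3}V_n. \tag{18}$$

**(Step 4) Small gain.** Write $[u]_x^2=\sum_{k<T}x^{2k}\|u_k\|^2$. By Parseval's identity and (4), the term $zH\Gamma E$ in (16) contributes at most $(\epsilon/\sin\theta')[u]_x$ to $[u]_x$. This holds on every sample path, and the factor is less than $1$.

Absorb that term into the left side. Then (18) and the orthogonality of martingale differences give

$$\mathbb E[u]_x^2\le Cn^{2\nu-1}\Big(\|r_0\|_n^2+V_n\frac{\sigma^2}M\cdot\frac1n\sum_{k<T}x^{2k}\Big). \tag{19}$$

Since $y_{T-1}=-\sum_{k<T}u_k$, we have $\|\mu y_{T-1}\|^2\le n^{-2\nu}T[u]_1^2$. Thus (19) with $x=1$ proves the second claim of the lemma.

**(Step 5) The new residual.** We bound the coefficient of $z^T$ in each term of (17), in the squared norm $\|\cdot\|_n^2$.

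By (18), the first term contributes at most $Cn\varrho^{-2T}\|r_0\|_n^2$.

For the second term, apply Cauchy–Schwarz in each eigenspace. Since $(n\ell)^{1-2\nu}\lambda^2/\ell\le n^{1-2\nu}$, the contribution is at most $Cn^{1-2\nu}\varrho^{-2T}[e]_\varrho^2$. By (4), (19) and $\sum_{k<T}\varrho^{2(k-T)}\le n$, its expectation is at most

$$C\big(\varrho^{-2T}\|r_0\|_n^2+V_n\sigma^2/M\big).$$

For the third term, (18) bounds the $j$th coefficient of $z(\lambda+\mu)\Gamma$ by $C\varrho^{-j}\ell$. Also, $(n\ell)^{1-2\nu}\ell^2\le2V_n/n^2$. Orthogonality therefore bounds the expected contribution by

$$C\frac{V_n}{n^2}\cdot\frac{n\sigma^2}M\sum_{j\ge0}\varrho^{-2j}\le CV_n\frac{\sigma^2}M.$$

Altogether,

$$\mathbb E\|r'\|_n^2\le Cn\varrho^{-2T}\|r_0\|_n^2+CV_n\sigma^2/M,$$

with $C$ independent of $C_0$. Since $\varrho^{-2T}\le n^{-C_0/2}$ and $n\ge2$, a sufficiently large $C_0$ proves the first claim. ∎

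## Appendix D. Proof of Theorem 3: All Methods under Crosstalk

Now $\nu>\nu_-$, so $\delta=(\epsilon-\sin\theta)/2$ is positive. Take $c=\delta^2/16$. Use problem (12), with $O$ a uniformly random isometry from $\mathcal X\oplus\mathbb R^J$ into $\mathbb R^D$. The dimension $D_0$ of its domain does not depend on $D$ or on the method. Condition on the method's random seed and on a noise sequence that is a history.

**The errors.** Put $h_j=(Hx_j,\sigma n_j)$, so that the observations are $Oh_j$. Decompose the command as

$$u_k=\sum_{j\le k}c_{kj}'Oh_j+w_k,$$

where $w_k$ is orthogonal to the observations and $c_k'$ has least norm. Define $v_k$ and $d_k$ as in Lemma 2. Let $s_k=\langle Av_k,v_k\rangle/\|v_k\|^2$, or $s_k=1$ if $v_k=0$. Consider the process with errors

$$e_k=O_1(s_kAv_k-v_k+d_k)-OO^\top w_k.$$

In this process, $x(W_k)$ follows (7) exactly. Moreover,

$$\|s_kAv_k-v_k\|\le\|v_k\|\sin\theta,\qquad \|u_k\|^2=\|v_k\|^2+\sigma^2\|c_k'\|^2+\|w_k\|^2.$$

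Hence $\|e_k\|\le(\sin\theta+\delta)\|u_k\|+\|O^\top w_k\|$. The error obeys (4) whenever $\|O^\top w_k\|\le\delta\|w_k\|$.

**Admissibility.** Both $w_k$ and $h_{k+1}$ are functions of $Oh_0,\dots,Oh_k$. By induction, given these observations, $O$ is uniform among the isometries consistent with them. The conditional mean of $\|O^\top w_k\|^2$ is therefore at most $D_0\|w_k\|^2/(D-K)$.

Take $D\ge K+2KD_0/\delta^2$. Markov's inequality and a union bound show that all $K$ errors obey (4) with probability at least $1/2$.

Let the hardware apply $e_k$ as long as these errors obey (4), and apply zero error from the first violation onward. With probability at least $1/4$ over $O$, the noise and the seed, Lemma 2 applies to the entire run. Some fixed $O$ achieves at least this probability. Step 6 of Appendix B gives the bound $\Omega(\mathcal R_\nu)$.

Theorem 2 and the digital bound in Appendix E now identify the minimax exponent as $a(\nu_-)$. Finally, $\nu_-\ge3/2$ exactly when $\epsilon\le1/\sqrt2$. ∎

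## Appendix E. Proofs of the Corollaries

**The digital bound.** We recall the standard two-point argument. Let $S\le1$ and $\sigma>0$. Take ideal responses, $W_0=0$, Gaussian noise of variance $\sigma^2$, and

$$f_\pm(w)=\tfrac L2(w\mp b)^2,\qquad Lb=\frac\sigma{2\sqrt K}.$$

Both problems satisfy Assumption 1. Their transcripts have Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. So on one of them, $W_K$ is at distance at least $b$ from the minimizer with probability at least $1/4$. This gives error at least $\sigma^2/(16K)$.

**Proof of Corollary 1.** Combine this bound with Theorems 1 and 2, letting $\nu$ tend to $\nu_+$ and to $\nu_-$, respectively. The condition $\nu_->3/2$ is equivalent to $\chi<3+2\sqrt2$. The condition $\nu_+<3/2$ is equivalent to $\pi/(\chi-1)<1-\pi/4$. The asymptotics follow from $\arctan t\sim t$ and $\tan\phi-\phi\sim\phi^3/3$. ∎

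**Proof of Corollary 2.** For the lower bounds, apply Theorem 1 or Theorem 3 with $N=(\kappa/2)^{1/\nu}\ge3$ and with $8\Delta_\star/c_0$ in place of $\Delta$. Under (5), the expected gap is at least $2\Delta_\star$.

For the upper bound, again assume $\nu\ne3/2$. Choose the smallest power of two $N\ge2$ with $C\kappa N^{-\nu}\log^4N\le1$, where $C$ is the constant in (14). Then $N=\tilde O(\kappa^{1/\nu})$.

Since $f-f^*\le\|\nabla f\|^2/(2\mu)$, one run of the method takes a gap $\Delta'$ to an expected gap of at most

$$\frac{\Delta'}2+\frac{CV_N\sigma^2\log^4N}{2\mu M}.$$

Choose $M=\tilde O\big(N+V_N\sigma^2/(\mu\Delta_\star)\big)$ so that $M\ge N$ and the second term is at most $\Delta_\star/4$. Repeating the method $\lceil\log_2(2\Delta/\Delta_\star)\rceil$ times reaches the target. ∎
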